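\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Nbad}{N_{\mathrm{bad}}}

\allowdisplaybreaks

\title{\bf On the Approximability of Matching with Separation\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bipartite matching with separation, one side of the graph consists of grid points, and the matched points must be far apart.
For every fixed dimension $d$ and every fixed norm, we give a randomized polynomial-time algorithm with approximation ratio $\frac{e}{e-1}-\exp(-2^{O(d)})$, even with edge weights.
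The doubly exponential term is of the right order: for the $\ell_\infty$ norm and large $d$, a ratio of $\frac{e}{e-1}-\exp(-2^{\Omega(d)})$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
We also obtain ratios below $\frac{e}{e-1}$ for unweighted independent systems of representatives in chordal graphs, in proper minor-closed classes, and in intersection graphs of given fat objects in fixed dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \emph{bipartite matching with separation} problem, introduced by \citet{MSS23}, each person in a set $A$ has a list of acceptable seats on a grid.
The task is to seat as many people as possible so that any two occupied seats are at distance more than $s$.
The constraint models, for example, distancing rules in an auditorium or interference between transmitters that must be placed at approved locations.
\citeauthor{MSS23} proved that the problem is APX-hard already on a path, where they gave a $(2-\eps)$-approximation for general $s$.
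In the plane they obtained ratios slightly below $3$ for the $\ell_1$ and $\ell_\infty$ metrics, $4$ for the Euclidean metric, and $13.5$ for arbitrary norms.
They asked whether these ratios can be improved, and whether such algorithms exist for \emph{independent systems of representatives (ISRs)} in more general conflict graphs.

Standard tools lead to the ratio $\frac{e}{e-1}+\eps\approx 1.582$.
One cuts the grid into bounded blocks by shifting \citep{HM85}, solves a configuration linear program, and rounds the blocks independently \citep{FGMS11}.
On a path, this ratio also follows from the algorithm of \citet{COR06} for job interval selection.\footnote{Better ratios are known for jobs that may be placed anywhere within a time window \citep{ILM20,AGTW26,CKKMOS26}; we allow arbitrary lists. \citet{CQ23} give constant-factor algorithms for submodular objectives over independent sets in geometric graphs. \citet{BCM26} go beyond the fraction $1-1/e$ for geometric maximum coverage, where the geometry describes the sets rather than the conflicts between them.}
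The number $\frac{e}{e-1}$ is the exact threshold for maximum coverage \citep{Feige98}, and independent rounding ignores the geometry inside a block.
Is $\frac{e}{e-1}$ also the threshold for matching with separation, or does the geometry allow more?

We show that the geometry helps in every dimension, and we determine the order of the advantage.
\begin{itemize}
\item For every fixed norm on $\R^d$, there is a randomized polynomial-time algorithm with ratio $\frac{e}{e-1}-\exp(-2^{O(d)})$, for all $s$ and with arbitrary nonnegative edge weights (Theorem~\ref{thm:grid}).
\item Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For the $\ell_\infty$ norm and large $d$, there is an $s$ for which the ratio $\frac{e}{e-1}-\exp(-2^{\Omega(d)})$ cannot be achieved, even without weights (Theorem~\ref{thm:hard}). Hence the best ratio achievable for all $s$ in this norm is
\[
\frac{e}{e-1}-\exp\bigl(-2^{\Theta(d)}\bigr).
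\]
For every other choice of norms, the best ratio also tends to $\frac{e}{e-1}$ as $d\to\infty$ (Theorem~\ref{thm:allnorms}).
\item Without weights, a ratio below $\frac{e}{e-1}$ is achievable for ISRs in every class of graphs that is fragile in the sense of \citet{GMY24} (Theorem~\ref{thm:fragile}). This includes balls of arbitrary radii in fixed dimension, planar graphs, and chordal graphs.
\end{itemize}
The improvement over $\frac{e}{e-1}$ is numerically tiny even in the plane.
Theorem~\ref{thm:hard} shows that in high dimension it has to be.

Both bounds come from one event.
Independent rounding gives some people several seats.
If all the roughly $2^{\Theta(d)}$ occupied seats near a given seat turn out to be duplicates, they can be vacated, and a new person can sit down.
One expects this to happen with probability $\exp(-2^{\Theta(d)})$.
The obstacle is that correlations in the fractional solution can prevent it from ever happening.
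Our algorithm removes these correlations by cutting the fractional solution a second time, at a finer scale.
The overall plan, in which either independent rounding has slack or the fractional solution is thinly spread, follows \citet{FV06}.

For the hardness result, we must rule out that rearranging large regions gains more than this local event does.
We encode each variable of Feige's coverage construction by a three-dimensional array of seats, in which changing the label on a region costs an amount proportional to the surface of the region.
As in the argument of \citet{IM75} for magnets in a random field, this cost exceeds the random gain.
We prove this by adapting the coarse-graining method of \citet{Chalker83} and \citet{FFS84}; see also \citet{DZ21}.

\section{Preliminaries}

Let $G=(A,B,E)$ be a bipartite graph, possibly with nonnegative edge weights, where $B\subseteq\Z^d$.
We call the vertices of $A$ \emph{people} and those of $B$ \emph{seats}.
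Given a norm $\|\cdot\|$ and a rational number $s>0$, two seats $p,p'$ \emph{conflict} if $\|p-p'\|\le s$.
A \emph{matching with separation $s$} is a matching that does not use two conflicting seats.
The dimension and the norm are fixed, and we assume that conflicts can be tested in polynomial time.
Our algorithm accepts any finite set $B$, while our hardness results hold when $B$ is a full grid.

A randomized \emph{$\rho$-approximation} returns a solution of expected weight at least $\OPT/\rho$.
We write $[n]=\{1,\dots,n\}$ and $\alpha:=1-1/e$.
An algorithm that obtains an $(\alpha+\eps)$-fraction of the optimum has ratio at most $\frac{e}{e-1}-\eps$.
Conversely, an algorithm with ratio $\frac{e}{e-1}-3\eps$ obtains at least an $(\alpha+\eps)$-fraction.

\paragraph{Independent systems of representatives.}
Let $H$ be a graph on a vertex set $V$ in which each vertex $v$ has a color and a weight $w_v\ge0$.
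Let $V_a$ be the set of vertices of color $a$, and $N(v)$ the set of neighbors of $v$.
A set of vertices is \emph{feasible} if it is independent and has at most one vertex of each color.
The \emph{Maximum ISR} problem asks for a feasible set of maximum weight.
Matching with separation is the special case where $V=E$, the color of $\{a,p\}$ is $a$, and two vertices are adjacent if their seats coincide or conflict.
For a vector $x\in\R^V$ and a set $W\subseteq V$, the \emph{mass} of $W$ is $x(W):=\sum_{v\in W}x_v$.

\paragraph{Label Cover.}
An instance consists of a biregular bipartite graph with sides $[n]$ and $Y$, and a map $\pi_{v,y}:[m]\to[m]$ for each edge $(v,y)$.
A labeling of both sides by $[m]$ \emph{satisfies} the edge $(v,y)$ if $\pi_{v,y}$ maps the label of $v$ to the label of $y$.

\begin{theorem}[\citealp{ALMSS98,Raz98}; see \citealp{Feige98}]
\label{thm:lc}
There is a constant $C_0$ such that for every $\xi\in(0,1/2)$ there is $m\le\xi^{-C_0}$ for which it is NP-hard to distinguish between:
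\begin{itemize}
\item (YES) Some labeling satisfies all edges.
\item (NO) Every labeling satisfies at most a $\xi$-fraction of the edges.
\end{itemize}
\end{theorem}

\paragraph{Bernstein's inequality.}
If $F$ is a sum of independent $\{-1,0,1\}$-valued random variables, and the expected number of nonzero terms is at most $\nu$, then for every $y>0$,
\begin{equation}
\label{eq:bernstein}
\Pr[F-\E F>y]\le\exp\left(-\frac{y^2}{2\nu+4y/3}\right).
\end{equation}

\paragraph{Fragile classes.}
The \emph{independence number} of a tree decomposition is the largest size of an independent set contained in one bag.
We call a class of graphs \emph{fragile}\footnote{The full name in \citet{GMY24} is \emph{efficiently fractionally tree-$\alpha$-fragile}.} if for every $\eta>0$ there are an integer $\tau(\eta)\ge1$ and a polynomial-time algorithm with the following property.
Given a graph $H$ in the class, it outputs a list of vertex sets $Z$, each with a tree decomposition of $H-Z$ of independence number at most $\tau(\eta)$, such that each vertex lies in at most an $\eta$-fraction of the listed sets.

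\begin{theorem}[see \citealp{GMY24}]
\label{thm:gmy}
The following classes are fragile: chordal graphs; every proper minor-closed class; and intersection graphs of fat objects in a fixed dimension, given with the objects. The last case includes balls and boxes of bounded aspect ratio, of arbitrary sizes.
\end{theorem}

\section{Grids}
\label{sec:grids}

\subsection{Hardness}

\begin{theorem}
\label{thm:hard}
There is a constant $c>0$ such that for every sufficiently large $d$ there is an integer $s$ with the following property.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, unweighted matching with separation $s$ on $d$-dimensional grids in the $\ell_\infty$ metric has no randomized polynomial-time $\bigl(\frac{e}{e-1}-\exp(-2^{cd})\bigr)$-approximation algorithm.
\end{theorem}

We first fix the parameters. Let
\[
r:=10007,\qquad \ell:=\lfloor d/r\rfloor-r,\qquad q:=2^{\ell-1},\qquad Q:=qr.
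\]
For $L=2^\lambda$ with $\lambda\ge1$, let $m$ be given by Theorem~\ref{thm:lc} with $\xi=L^{-3}$.
Then $\Lambda:=\ln(m2^rL^3)\le C_1\lambda$ for an absolute constant $C_1$.
We take $\lambda:=\lfloor q/(10^5C_1)\rfloor$, so that for large $d$,
\begin{equation}
\label{eq:params}
L=\exp(2^{\Omega(d)}),\qquad Q\ge10^9\Lambda,\qquad 10e^{-q/3}\le 1/L.
\end{equation}
All these numbers are constants once $d$ is fixed.

The first ingredient is a version of the construction of \citet{Feige98}.
Given a Label Cover instance, a random \emph{type} $(y,v_1,\dots,v_L,\phi)$ consists of a uniform $y\in Y$, independent uniform neighbors $v_1,\dots,v_L$ of $y$, and a uniform map $\phi:[m]\to[L]$.
A pair $(v,t)\in[n]\times[m]$ \emph{covers} this type if there is an index $i$ with $v_i=v$ and $\phi(\pi_{v,y}(t))=i$.
A partial labeling of $[n]$ covers the type if one of its pairs does.

\begin{lemma}
\label{lem:types}
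Each pair $(v,t)$ covers a random type with probability $1/n$.
In the YES case, some labeling of $[n]$ covers every type.
In the NO case, a partial labeling that leaves an $h$-fraction of $[n]$ unlabeled covers a random type with probability at most $\alpha-h/e+2/L$.
\end{lemma}

\begin{proof}
If $y$ is a neighbor of $v$, then given $y$ and $\phi$, the pair $(v,t)$ covers the type with probability $1/\deg(y)$.
The first claim follows by biregularity.
In the YES case, a satisfying labeling covers the type through the index $i=\phi(\text{label of }y)$.

In the NO case, say that indices $i\ne j$ \emph{collide} if $v_i$ and $v_j$ are both labeled and their labels have the same image at $y$.
This has probability at most $\xi$: otherwise, giving each $y$ the image of the label of a random neighbor would satisfy more than a $\xi$-fraction of the edges in expectation.
Let $\kappa$ be the number of indices $i$ for which $v_i$ is labeled, so $\E\kappa=(1-h)L$.
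Given $y,v_1,\dots,v_L$ without collisions, the type is uncovered with probability $(1-1/L)^\kappa$.
By Jensen's inequality, the type is therefore uncovered with probability at least
\[
(1-1/L)^{(1-h)L}-L^2\xi\ \ge\ e^{-(1-h)}-2/L\ \ge\ (1+h)/e-2/L. \qedhere
\]
\end{proof}

The second ingredient is the Paley tournament on $\Z_r$; note that $r$ is a prime congruent to $3$ modulo~$4$.
It has an arc $i\to j$ whenever $j-i$ is a nonzero square.
All in- and out-degrees equal $(r-1)/2$, and its skew-symmetric $\pm1$ adjacency matrix has operator norm $\sqrt r$.

\begin{lemma}
\label{lem:paley}
The subtournament on any nonempty $W\subseteq\Z_r$ has a strong component that misses at most $2\sqrt r$ vertices of $W$.
If $|W|\ge2r/3$, the subtournament is strongly connected.
\end{lemma}

\begin{proof}
Suppose that $W$ is split into $W_1,W_2$ with all arcs directed from $W_1$ to $W_2$.
The norm bound gives $|W_1||W_2|\le\sqrt{r|W_1||W_2|}$, so the smaller part has at most $\sqrt r$ vertices.
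Order the strong components so that all arcs go forward, and take the first one at which the cumulative size exceeds $|W|/2$.
Then at most $\sqrt r$ vertices come before it, and at most $\sqrt r$ come after it.
If $|W|\ge 2r/3$ and there is a split into nonempty parts, a vertex in the smaller part has in- or out-degree at least $2r/3-\sqrt r>r/2$, which is impossible.
\end{proof}

\paragraph{The seats.}
A \emph{cell} is a pair $(v,u)\in[n]\times[L]^3$, and $N:=nL^3$ is the number of cells.
Cells $(v,u)$ and $(v,u')$ with the same $v$ are \emph{adjacent} if $\|u-u'\|_1=1$.
Each cell contains $r$ \emph{sites} $(v,u,i)$, where $i\in\Z_r$.
Each site contains a seat $(v,u,i,t,b)$ for every \emph{label} $t\in[m]$ and every $b\in\{-1,1\}^\ell$.
Let $s:=2m$.
The seat $(v,u,i,t,b)$ has the following coordinates.
\begin{itemize}
\item Four \emph{position coordinates}, equal to $(2sv,su_1,su_2,su_3)$.
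\item For each $j\in\Z_r$, a group of $\ell+3$ \emph{private coordinates}. They equal $s\cdot(b,(-1)^{u_1},(-1)^{u_2},(-1)^{u_3})$ if $i=j$, and they are all zero otherwise.
\item For each arc $j\to j'$, one \emph{arc coordinate}. It equals $t$ if $i=j$, it equals $s+1+t$ if $i=j'$, and it equals $s$ otherwise.
\end{itemize}
There are $4+r(\ell+3)+\binom r2\le d$ coordinates, and any remaining ones are set to zero.
Distinct seats are distinct points, and they lie in a grid with $O(n)$ points.
The other points of this grid will be isolated vertices of $G$.

\begin{lemma}
\label{lem:seats}
The seats have the following properties in the $\ell_\infty$ metric.
\begin{enumerate}[label=(\alph*)]
\item Two distinct seats do not conflict if they have different $v$ or the same label.
\item Two seats in the same site with the same $b$ conflict.
\item Seats $(v,u,i,t,b)$ and $(v,u',i',t',b')$ in equal or adjacent cells conflict if $i\to i'$ and $t>t'$.
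\end{enumerate}
\end{lemma}

\begin{proof}
(a) Different values of $v$ are separated by the first coordinate, so let $v$ and $t$ agree.
If $i\ne i'$, the coordinate of the arc between $i$ and $i'$ differs by $s+1$.
If $i=i'$, then either a private coordinate differs by $2s$, or else $b=b'$ and $u\equiv u'\pmod 2$, in which case a position coordinate differs by at least $2s$.

(b) Only arc coordinates differ, each by less than $m$.

(c) Position coordinates differ by at most $s$.
So do private coordinates, since $i\ne i'$.
The coordinate of $i\to i'$ differs by $s+1+t'-t\in[0,s]$.
In every other arc coordinate, one seat has value $s$ and the other has a value in $[0,2s]$.
\end{proof}

\paragraph{The people.}
There are $|A|=QN$ people.
Independently, each of them draws a random type and, for every $v\in[n]$, one uniformly random site among the $rL^3$ sites with first entry $v$.
A person \emph{wants} the pair $(z,t)$, where $z=(v,u,i)$ is a site, if she drew $z$ and $(v,t)$ covers her type.
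In this case, she is adjacent in $G$ to the $2q$ seats of $z$ with label $t$.
By Lemma~\ref{lem:types}, the expected number of people who want a given pair is $QN/(n\cdot rL^3)=q$.
The graph $G$ can be sampled in polynomial time.

\medskip

We will describe matchings by \emph{patterns}.
A pattern $\sigma$ assigns to each cell a \emph{state} from $\Omega:=[m]\times2^{\Z_r}$.
If $\sigma(v,u)=(t,W)$, then $\sigma$ \emph{offers} the pairs $((v,u,i),t)$ for $i\in W$, and the other sites of the cell are \emph{closed}.
Let $f(\sigma)$ be the number of people who want at least one offered pair.
Let $\partial\sigma$ be the number of pairs of adjacent cells with different states.
The next lemma says that no pattern can gain much from the randomness of $G$ unless it has a large surface $\partial\sigma$.

\begin{lemma}
\label{lem:chain}
With probability at least $0.9$, every pattern $\sigma$ satisfies
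\[
f(\sigma)\le\E f(\sigma)+\frac{Q}{100}\left(\partial\sigma+\frac NL\right).
\]
\end{lemma}

\begin{proof}
For $0\le j\le\lambda$, divide each of the $n$ copies of $[L]^3$ into dyadic cubes of side $2^j$.
Let $\sigma_j$ be the pattern that is constant on each such cube and equals a most frequent state of $\sigma$ on it.
Thus $\sigma_0=\sigma$.
Let $\sigma_{\lambda+1}$ be a fixed pattern that offers nothing.
For $j<\lambda$, call a cube of side $2^j$ \emph{changed} if $\sigma_j\ne\sigma_{j+1}$ on it.

We claim that at most $16\,\partial\sigma/4^j$ cubes of side $2^j$ are changed.
Consider a changed cube and its parent cube, whose side is $\rho=2^{j+1}$.
The chosen most frequent state of the parent occupies at most half of the changed cube, and hence at most $15/16$ of the parent.
So two independent uniform cells of the parent have different states with probability at least $1/16$.
Join these two cells by the path that corrects the three coordinates in order.
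Any given pair of adjacent cells is a step of this path with probability at most $1/(2\rho^2)$.
Therefore the parent contains at least $\rho^2/8=4^j/2$ of the pairs counted by $\partial\sigma$.
The claim follows, because the parents are disjoint and each has eight children.

Now fix an integer $g$ with $N/L\le g\le4N$ and a level $0\le j\le\lambda$.
Put $g_j:=g/4^j$, and note that $g_j\ge n$.
Consider all patterns with $\partial\sigma\le g$.
The pair $(\sigma_j,\sigma_{j+1})$ is determined by $\sigma_\lambda$ together with the changed cubes of side at least $2^j$ and their states.
By the claim, the latter data form a set of at most $22g_j$ items out of at most $2N|\Omega|$.
Hence the number of possible pairs $(\sigma_j,\sigma_{j+1})$ is at most
\[
|\Omega|^n\left(\frac{2eN|\Omega|}{22g_j}\right)^{22g_j}\le\bigl(|\Omega|L^3\bigr)^{23g_j}=e^{23\Lambda g_j}.
\]

For each such pair, $f(\sigma_j)-f(\sigma_{j+1})$ is a sum of independent $\{-1,0,1\}$-valued terms, one per person.
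A term is nonzero only if the person wants a pair that one of the two patterns offers in a cell where they differ.
Each such cell contributes at most $2Q$ people in expectation.
For $j<\lambda$ there are at most $16g_j8^j$ such cells, so the expected number of nonzero terms is at most $32Qg2^j$.
This bound also holds for $j=\lambda$, since $|A|=QN\le Qg2^\lambda$.
By \eqref{eq:bernstein} and \eqref{eq:params}, the difference exceeds its mean by more than $y_j:=Qg2^{-j/2}/400$ with probability at most
\[
\exp\left(-\frac{y_j^2}{65Qg2^j}\right)=\exp\left(-\frac{Qg_j}{65\cdot400^2}\right)\le e^{-25\Lambda g_j}.
\]
A union bound over all pairs, all $j$ and all $g$ gives a total failure probability of at most $4N(\lambda+1)e^{-2\Lambda n}\le 4nL^4(2^rL^3)^{-2n}<0.1$.

If no failure occurs, take any $\sigma$, let $g:=\partial\sigma+N/L\le4N$, and sum over the levels.
This gives $f(\sigma)-\E f(\sigma)\le\sum_jy_j\le Qg/100$.
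\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We analyze the graph $G$ constructed above.

\paragraph{(Completeness)}
In the YES case, let $(t_v)_{v\in[n]}$ be a labeling that covers every type.
Each person wants a pair $((v,u,i),t_v)$ for some $v$; assign her to the one with the smallest $v$.
By Lemma~\ref{lem:seats}(a), the seats of all pairs of this form can be used simultaneously.
So a person remains unseated only if at least $2q$ other people want her pair.
By the Chernoff bound, this has probability at most $e^{-q/3}$.
By Markov's inequality and \eqref{eq:params}, with probability at least $0.9$ there is a matching with separation of size at least $(1-1/L)|A|$.

\paragraph{(Soundness)}
Consider the NO case.
Given a pattern $\sigma$, the sites drawn by a person define a partial labeling of $[n]$, independent of her type: $v$ receives the label that $\sigma$ offers at her site for $v$, if there is one.
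The expected unlabeled fraction equals the fraction of closed sites.
Lemma~\ref{lem:types} therefore gives
\begin{equation}
\label{eq:mean}
\E f(\sigma)\le\left(\alpha+\frac2L\right)|A|-\frac qe\cdot\#\{\text{closed sites of }\sigma\}.
\end{equation}

Assume the conclusion of Lemma~\ref{lem:chain}, and let $M$ be any matching with separation $s$.
A site is \emph{occupied} if $M$ uses one of its seats.
Consider occupied sites with indices $i\to i'$ in equal or adjacent cells.
By Lemma~\ref{lem:seats}(c), every label used in the first site is at most every label used in the second.
Consequently, if some occupied sites of a cell form a strongly connected subtournament with at least two vertices, then they all use one and the same label.

Call a cell \emph{good} if at least $2r/3$ of its sites are occupied, and \emph{bad} otherwise.
Let $\Nbad$ be the number of bad cells.
We define a pattern $\sigma$ as follows.
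\begin{itemize}
\item By Lemma~\ref{lem:paley}, a good cell uses a single label $t$. It gets the state $(t,\Z_r)$.
\item In a bad cell, let $W$ be a largest strong component of the occupied indices. If $|W|\ge2$, the cell gets the state $(t,W)$, where $t$ is the label used on $W$. Otherwise, or if no site is occupied, it gets the state $(1,\emptyset)$.
\end{itemize}
Adjacent good cells get the same state.
Indeed, every index has more than $r/3$ out-neighbors, so there are arcs in both directions between their sets of occupied indices.
Hence $\partial\sigma\le6\Nbad$.

Each bad cell has at least $r/3$ closed sites, and by Lemma~\ref{lem:paley} at most $2\sqrt r+1\le3\sqrt r$ of them are occupied.
By Lemma~\ref{lem:seats}(b), these hold at most $6q\sqrt r\le0.06\,Q$ people.
Every matched person outside the closed sites is counted by $f(\sigma)$.
Combining this with Lemma~\ref{lem:chain} and \eqref{eq:mean}, we get
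\[
|M|\le\left(\alpha+\frac2L+\frac1{100L}\right)|A|+\left(0.06+0.06-\frac1{3e}\right)Q\Nbad\le\left(\alpha+\frac3L\right)|A|.
\]

\vspace{2mm}

Finally, suppose that an algorithm obtains an $(\alpha+6/L)$-fraction of the optimum in expectation.
If $\OPT\ge(1-1/L)|A|$, its expected output is at least $(\alpha+5/L)|A|$, so its output exceeds $(\alpha+3/L)|A|$ with probability at least $2/L$.
Running it $O(L)$ times on $G$ thus solves the problem of Theorem~\ref{thm:lc} with bounded error.
This rules out the ratio $\frac{e}{e-1}-18/L$, and $L=\exp(2^{\Omega(d)})$.
\end{proof}

\subsection{Approximation algorithm}

\begin{theorem}
\label{thm:grid}
There is a constant $C$ such that, for every fixed $d\ge1$ and every fixed norm on $\R^d$, maximum-weight matching with separation has a randomized polynomial-time $\bigl(\frac{e}{e-1}-\exp(-2^{Cd})\bigr)$-approximation algorithm.
The parameter $s$ may be part of the input.
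\end{theorem}

We describe the rounding for Maximum ISR in a general graph $H$, since we will use it again in Section~\ref{sec:general}.
A \emph{fractional solution} consists of pairwise disjoint and pairwise nonadjacent vertex sets $P$, called \emph{blocks}, and an explicitly listed distribution on the feasible subsets of each block.
Writing $x_v$ for the probability that $v$ is drawn, we require that $x(V_a)\le1$ for every color $a$.
The \emph{value} of the solution is $X:=\sum_vw_vx_v$.
Given the blocks and a constant $K$, a fractional solution of maximum value among those that use only sets of size at most $K$ can be found by a linear program of polynomial size.
We may \emph{delete} vertices from a fractional solution by removing them from all listed sets.
We may also \emph{split} a block into nonadjacent parts, giving each part its marginal distribution.

\emph{Independent rounding} draws one set from each block independently.
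For each color that appears, it keeps a heaviest drawn vertex, breaking ties uniformly at random and independently across colors.
The union of the drawn sets is independent, so
\begin{equation}
\label{eq:stab}
x(W)\text{ is at most the independence number of }H[W],\quad\text{for every }W\subseteq V.
\end{equation}
For $t\ge0$, let $x_{a,P}(t)$ be the mass of the vertices in $V_a\cap P$ of weight greater than $t$, and let $x_a(t):=\sum_Px_{a,P}(t)$.
Then $X=\sum_a\int_0^\infty x_a(t)\,dt$.
Define
\[
S_1:=\sum_a\int_0^\infty x_a(t)(1-x_a(t))\,dt,\qquad S_2:=\sum_{a}\sum_P\int_0^\infty x_{a,P}(t)^2\,dt.
\]

\begin{lemma}
\label{lem:indep}
Independent rounding returns a feasible set of expected weight at least $\alpha X+(S_1+S_2)/7$.
\end{lemma}

\begin{proof}
Fix $a$ and $t$, and write $y=x_a(t)$ and $z=\sum_Px_{a,P}(t)^2$; both lie in $[0,1]$.
A vertex of color $a$ and weight greater than $t$ is kept with probability
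\[
1-\prod_P(1-x_{a,P}(t))\ge1-e^{-y-z/2}\ge(1-e^{-y})+\frac{1-e^{-z/2}}e\ge\alpha y+\frac{y(1-y)}{2e}+\frac z7.
\]
The last step uses that $1-e^{-y}-\alpha y-y(1-y)/(2e)$ is concave on $[0,1]$ and vanishes at both ends, and that $(1-e^{-1/2})/e>1/7$.
Integrate over $t$ and sum over $a$.
\end{proof}

The next lemma is the main step.
What makes it useful is that its gain does not depend on the sizes of the blocks.
We can therefore take the blocks so large that forming them costs less than the gain.

\begin{lemma}
\label{lem:round}
Let $D\ge1$ be an integer, let $\theta:=(512D)^{-18D}$, and let $k\ge1$.
Suppose we are given a fractional solution of value $X$ and a set $Z\subseteq V$ such that
\begin{enumerate}[label=(\roman*)]
\item $\sum_vw_vx_v\cdot x(N(v))\le DX$;
\item $\sum_{v\in Z}w_vx_v\le\theta X$, and every component of $H-Z$ has mass at most $k$.
\end{enumerate}
Then we can find, in randomized polynomial time, a feasible set of expected weight at least $(\alpha+\eps)X$, where $\eps:=\theta^2/(224k)$.
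\end{lemma}

\begin{proof}
Let $\beta:=\theta/(32k)$, so that $\eps=\theta\beta/7$.
If $S_1+S_2\ge\theta\beta X$, then Lemma~\ref{lem:indep} suffices.
Assume from now on that $S_1,S_2\le\theta\beta X$.
We will obtain expected weight at least $(\alpha+\theta)X$.
In Steps 1--3 we modify the solution, and no mass or weight ever increases.
The symbols $x,X,S_1,S_2$ continue to refer to the original solution.

\paragraph{Step 1: One weight per color.}
Let $W_a$ be the largest positive number such that the vertices of color $a$ with weight at least $W_a$ have mass at least $1-\theta$.
Delete the vertices of color $a$ with smaller weight, and lower the weights of the others to $W_a$.
If there is no such number, put $W_a:=0$ and delete the color.
For $t\ge W_a$ we have $x_a(t)<1-\theta$, and so $\sum_a\int_{W_a}^\infty x_a(t)\,dt\le S_1/\theta\le\theta X$.
The new value is therefore at least
\[
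(1-\theta)\sum_aW_a\ge(1-\theta)\sum_a\int_0^{W_a}x_a(t)\,dt\ge(1-2\theta)X.
\]
Every remaining color now has mass at least $1-\theta$.

\paragraph{Step 2: Small pieces.}
Delete $Z$, and split every block into its components, which we call \emph{pieces}.
The value is now at least $(1-3\theta)X$, and each piece has mass at most $k$.
Call a listed set \emph{large} if it has more than $k/\theta$ vertices.
By Markov's inequality, each piece draws a large set with probability at most $\theta$.
Let $y_a$ be the current mass of color $a$, and let $h_a\le y_a$ be the part of it that comes from large sets.

Suppose that $\sum_aW_ah_a\ge25\theta X$.
In every piece, double the probability of each large set, multiply the probability of each other set by $1-2\theta$, and give the remaining probability to the empty set.
Draw from the pieces independently, and keep one vertex of each color that appears.
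The expected number of pieces that draw color $a$ is at least $(1-2\theta)y_a+h_a$.
So $a$ appears with probability at least
\[
1-e^{-(1-2\theta)y_a-h_a}\ge\alpha(1-2\theta)y_a+\frac{1-e^{-h_a}}e\ge\alpha(1-2\theta)y_a+\frac{h_a}5.
\]
The expected weight is at least $\alpha(1-5\theta)X+5\theta X\ge(\alpha+\theta)X$, and we are done.
Otherwise, replace every large set by the empty set, at a loss of at most $25\theta X$.

\paragraph{Step 3: Spreading the colors.}
Delete $V_a\cap P$ for every color $a$ and piece $P$ for which this set has mass greater than $\beta$.
Since the pieces refine the blocks, the loss is at most $S_2/\beta\le\theta X$.
The total loss since the end of Step~1 is at most $27\theta X$.
Next, delete every color whose mass is now below $1/2$.
Such a color has lost mass at least $1/4$ since Step~1, so these deletions cost at most another $54\theta X$.
We obtain a fractional solution $x'$ on the pieces with the following properties:
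\begin{itemize}
\item its value is $X'\ge(1-83\theta)X$;
\item every set that can be drawn has at most $k/\theta$ vertices;
\item every remaining color has mass at least $1/2$ in total, and at most $\beta$ in each piece.
\end{itemize}

\paragraph{Step 4: Free vertices.}
Apply independent rounding to $x'$.
Call a vertex $v$ with $x'_v>0$ \emph{sparse} if $x(N(v))\le4D$.
By~(i), the sparse vertices contribute at least $X'-X/4\ge X/2$ to $X'$.
Call $v$ \emph{free} if its color is not drawn and none of its neighbors is kept.
With $J:=16D$, we claim that every sparse vertex is free with probability at least
\begin{equation}
\label{eq:free}
\gamma:=\tfrac18(32J)^{-J}.
\end{equation}

Fix a sparse vertex $v$, with color $a$ and piece $P$.
For each color $b$, let $\mu(b)$ be the expected number of pieces that draw both $a$ and $b$; in particular, $\mu(a)=x'(V_a)\ge1/2$.
Drawn sets have at most $k/\theta$ vertices, so $\sum_b\mu(b)\le k/\theta$.
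Thus at most $8k/\theta$ colors have $\mu(b)>1/8$, and $P$ draws one of these colors with probability at most $8k\beta/\theta=1/4$.
By Markov's inequality, $P$ draws more than $J$ neighbors of $v$ with probability at most $1/4$.
So with probability at least $1/2$, the set drawn in $P$ has neither of these defects.
Condition on such a set.
It does not contain the color $a$.
Let $u_1,\dots,u_j$ be the neighbors of $v$ in it, where $j\le J$, and let $b_1,\dots,b_j$ be their colors, which are distinct.
No other piece contains a neighbor of $v$.

Since $1-y\ge4^{-y}$ on $[0,1/2]$, with probability at least $1/4$ no other piece draws the color $a$.
Condition on this event too; the other pieces remain independent.
Let $p_i(P')\le\beta$ be the unconditional probability that $P'$ draws $b_i$ but not $a$.
The conditional probability that $P'$ draws $b_i$ is at least $p_i(P')$, and
\[
\sum_{P'\ne P}p_i(P')\ge\frac12-\beta-\mu(b_i)\ge\frac14.
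\]

Put $\delta:=1/(8J)\ge\beta$.
We form disjoint groups of pieces, one for each $i\in[j]$, so that the $p_i$-sum of group $i$ is at least $\delta$.
Scan the pieces other than $P$, adding them to a current group.
As soon as its $p_i$-sum reaches $\delta$ for some index $i$ that has no group yet, give the group to $i$ and start a new one.
Each group takes less than $2\delta$ from the sum of any index that is still waiting, and $1/4-2\delta(J-1)>\delta$.
So every index receives a group.

Independently for each $i$, some piece of group $i$ draws $b_i$ with probability at least $1-e^{-\delta}\ge1/(16J)$.
If this happens for all $i$, then each $u_i$ loses the tie-break for its color with probability at least $1/2$, again independently.
If they all lose, then $v$ is free.
Multiplying the probabilities proves \eqref{eq:free}.

\paragraph{Step 5: Adding free vertices.}
Order the free sparse vertices by independent exponential clocks with rates $x'_v$.
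Add to the solution each one that precedes all free sparse vertices that are adjacent to it or share its color.
The result is feasible.
A free sparse vertex $v$ is added with probability at least $x'_v/(4D+1)$, so the expected added weight is at least
\[
\frac{\gamma}{4D+1}\cdot\frac X2\ge\frac{(512D)^{-16D}}{80D}X\ge100\theta X.
\]
By Lemma~\ref{lem:indep}, the total expected weight is at least $\alpha X'+100\theta X\ge(\alpha+\theta)X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $H$ be the ISR instance corresponding to $G$.
Balls of radius $s/2$ around pairwise nonconflicting seats are disjoint.
By comparing volumes, at most $(2\rho+1)^d$ such seats lie within distance $\rho s$ of any point.
In view of \eqref{eq:stab}, every fractional solution satisfies $x(N(v))\le3^d$ for all $v$.
Thus condition~(i) of Lemma~\ref{lem:round} holds with $D:=3^d$.

By Auerbach's lemma and a small perturbation, there are rational linear functionals $\xi_1,\dots,\xi_d$ with $\max_i|\xi_i(p)|\le\|p\|\le2d\max_i|\xi_i(p)|$ for all $p$.
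Given $\eta\in(0,1)$, let $T:=\lceil d/\eta\rceil$.
For $j\in[T]$, let $Z_{\eta,j}$ consist of the vertices whose seat $p$ satisfies $\lfloor\xi_i(p)/s\rfloor\equiv j\pmod T$ for some $i$.
Every vertex lies in at most an $\eta$-fraction of these $T$ sets.
Along an edge of $H$, each $\lfloor\xi_i(p)/s\rfloor$ changes by at most one.
Hence the seats of a component of $H-Z_{\eta,j}$ have diameter at most $2dTs$, and the component has independence number at most
\[
(4dT+1)^d\le K(\eta):=(9d^2/\eta)^d.
\]
It follows that for every fractional solution, one of the sets $Z_{\theta,j}$ satisfies condition~(ii) with $k:=K(\theta)$.
The gain in Lemma~\ref{lem:round} is then $\eps=\theta^2/(224K(\theta))=\exp(-2^{O(d)})$.

Now let $\eta:=\eps/2$.
For each $j$, solve the linear program whose blocks are the components of $H-Z_{\eta,j}$, with sets of size at most $K(\eta)$.
For some $j$, an optimal solution has at most an $\eta$-fraction of its weight in $Z_{\eta,j}$, so the best of these programs has value at least $(1-\eta)\OPT$.
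Rounding it by Lemma~\ref{lem:round} gives expected weight at least $(\alpha+\eps)(1-\eps/2)\OPT\ge(\alpha+\eps/2)\OPT$.
\end{proof}

\subsection{Other metrics}

Theorem~\ref{thm:grid} holds for every norm, whereas Theorem~\ref{thm:hard} concerns $\ell_\infty$.
Without the rate of convergence, the hardness result also holds for every norm.

\begin{theorem}
\label{thm:allnorms}
For every $\eps>0$ there is $d_0$ such that, for every $d\ge d_0$ and every norm on $\R^d$, there is an integer $s$ with the following property.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, unweighted matching with separation $s$ in this norm has no randomized polynomial-time $(\frac e{e-1}-\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
Use the reduction of Theorem~\ref{thm:hard} in a dimension large enough that $18/L\le\eps$.
The conflicts among its non-isolated seats are described by $n$ disjoint copies of a fixed graph $\Gamma$, with $\nu$ vertices and adjacency matrix $M_\Gamma$, say.
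The matrix $I+M_\Gamma/(2\nu)$ is positive definite.
It is therefore the Gram matrix of points in $\R^\nu$ whose squared Euclidean distances are $2-1/\nu$ on the edges of $\Gamma$ and $2$ on the non-edges.

By the theorem of \citet{Dvoretzky61}, for every $\zeta>0$, every normed space of sufficiently large dimension contains $\nu$-dimensional Euclidean space with distortion at most $1+\zeta$.
For small $\zeta$, all edges of $\Gamma$ remain strictly shorter than all non-edges.
After scaling by a large factor and rounding, the points are integral, and an integer $s$ separates the edge lengths from the non-edge lengths.
Placing $n$ translates far apart along one axis gives an equivalent instance on a grid with $O(n)$ points.
\end{proof}

\section{General Conflict Graphs}
\label{sec:general}

In this section all weights equal $1$.
We no longer assume that the conflicting objects have the same size, or that they are geometric at all.

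\begin{theorem}
\label{thm:fragile}
For every fragile class of graphs there is $\eps>0$ such that unweighted Maximum ISR on this class has a randomized polynomial-time $(\frac e{e-1}-\eps)$-approximation algorithm.
In particular, this holds for the classes in Theorem~\ref{thm:gmy}.
\end{theorem}

We use three standard facts about a rooted tree decomposition with independence number at most~$\tau$.
The \emph{top} of a vertex is the node closest to the root whose bag contains it.
\begin{enumerate}[label=(T\arabic*)]
\item If $u$ and $v$ are adjacent and the top of $v$ is at least as deep as that of $u$, then $u$ lies in the bag at the top of $v$.
\item In any induced subgraph, the following \emph{greedy algorithm} is a $(\tau+1)$-approximation for Maximum ISR: repeatedly take a vertex with the deepest top, and remove its neighbors and its color class. By (T1), each step removes at most $\tau+1$ vertices of an optimal solution.
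\item Given a nonnegative vector $z$ and $k>0$, we can find at most $z(V)/k$ bags whose removal leaves only components of $z$-mass at most $k$. To do so, repeatedly select the bag of a lowest node whose subtree contains remaining vertices of mass more than $k$, and discard the vertices of that subtree.
\end{enumerate}

\subsection{Finding the blocks}

A fragile graph need not break into components of bounded independence number, so the blocks must now depend on the colors.
The next lemma extends the first phase of the algorithm of \citet{COR06} from intervals to tree decompositions.

\begin{lemma}
\label{lem:blocks}
Let $\tau\ge1$ and $R\ge4$ be fixed integers, and let $\eta:=1/R$.
There are a constant $K$ and a polynomial-time algorithm that, given a colored graph $H$ with a tree decomposition of independence number at most $\tau$, outputs vertex sets $Z_1,\dots,Z_R$ with the following property.
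For some $i$, the graph $H-Z_i$ has a feasible set of size at least $(1-9\eta)\OPT$ with at most $K$ vertices in each component.
\end{lemma}

\begin{proof}
Let $k:=2R\tau/\eta$ and $L_0:=k$.
For $i\in[R]$, let $K_i:=L_{i-1}/\eta$ and $L_i:=(\tau+1)K_i/\eta$.
Put $K:=L_R$ and $Z_0:=\emptyset$.

The algorithm has $R$ phases.
Phase $i$ starts with $Z:=Z_{i-1}$, an empty solution $M$, and an empty set $U$ of used colors.
It looks for a component $P$ of $H-Z$ in which the greedy algorithm, run on the vertices with colors outside $U$, returns a set $I$ with $|I|\ge K_i$.
As long as there is one, it performs the following step.
\begin{itemize}
\item Replace $M\cap P$ by $I$, and add the colors of $I$ to $U$.
\item By (T3), find at most $|I|/k$ bags whose removal from $H[P]$ leaves at most $k$ vertices of $I$ in each component. Add the vertices of $P$ in these bags to $Z$, and remove them from $M$.
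\end{itemize}
The set $Z$ at the end of the phase is $Z_i$.

Between steps, $M$ is a feasible set in $H-Z$ that uses only colors from $U$ and has at most $k$ vertices in each component.
A step increases $|U|$ by $|I|$, and it increases $|M|$ by at least $|I|-k-\tau|I|/k\ge(1-2\eta)|I|$.
Hence
\begin{equation}
\label{eq:used}
|U|\le2\,\OPT\qquad\text{and}\qquad|M|\ge|U|-4\eta\,\OPT.
\end{equation}
So phase $i$ has at most $2\,\OPT/K_i$ steps and selects at most $2\,\OPT/k$ bags.

Let $O$ be an optimal solution and $O':=O\setminus Z_R$.
Then $|O\setminus O'|\le R\tau\cdot2\,\OPT/k=\eta\,\OPT$.
For $0\le i\le R$, let $O_i$ be the set of vertices of $O'$ whose component in $H-Z_i$ contains at most $L_i$ vertices of $O'$.
These sets increase with $i$, so we can fix $i\in[R]$ with $|O_i\setminus O_{i-1}|\le\eta\,\OPT$.
Let $M$ and $U$ be as at the end of phase $i$.

Since the phase has stopped, (T2) shows that each component of $H-Z_i$ contains fewer than $(\tau+1)K_i=\eta L_i$ vertices of $O$ with colors outside $U$.
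The components that meet $O'\setminus O_i$ contain more than $L_i$ vertices of $O'$ each.
So at most $\eta\,\OPT$ vertices of $O'\setminus O_i$ have colors outside $U$.

Call a component of $H-Z_{i-1}$ \emph{touched} if some step of phase $i$ takes place inside it.
The touched components contain at most $(2\,\OPT/K_i)\cdot L_{i-1}=2\eta\,\OPT$ vertices of $O_{i-1}$.
Let $O^*$ be the set of vertices of $O_{i-1}$ that lie in untouched components and have colors outside $U$.
At most $|U|$ vertices of $O$ have colors in $U$, so the four estimates above give
\[
\OPT\le|U|+|O^*|+5\eta\,\OPT.
\]
The untouched components are also components of $H-Z_i$, and they contain no vertex of $M$.
Therefore $M\cup O^*$ is feasible in $H-Z_i$ and has at most $K$ vertices in each component.
By \eqref{eq:used}, its size is at least $(1-9\eta)\OPT$.
\end{proof}

\subsection{Approximation algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:fragile}]
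We first check that every fractional solution on a graph $H$ of the class satisfies the conditions of Lemma~\ref{lem:round}, with $D$ and $k$ depending only on the class.

For~(i), take the list given by fragility for the parameter $1/4$.
For each set $Z$ on it, (T1) and \eqref{eq:stab} show that the sum of $x_ux_v$ over the edges of $H-Z$ is at most $\tau(1/4)X$.
Each edge of $H$ is present in $H-Z$ for at least half of the listed sets.
Thus~(i) holds with $D:=4\tau(1/4)$, which determines $\theta$.

For~(ii), take the list for the parameter $\theta/2$, and choose a set on it of mass at most $\theta X/2$.
Apply (T3) to the rest of the graph with $k:=2\tau(\theta/2)/\theta$.
By \eqref{eq:stab}, the selected bags have total mass at most $\tau(\theta/2)X/k=\theta X/2$.
Together with the chosen set, they form the required set $Z$.

Let $\eps$ be the resulting gain in Lemma~\ref{lem:round}, and let $\eta:=1/\lceil20/\eps\rceil$.
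For every set $Z'$ on the list for the parameter $\eta$, apply Lemma~\ref{lem:blocks} to $H-Z'$.
For every set $Z_i$ that it outputs, solve the linear program whose blocks are the components of $H-Z'-Z_i$, with sets of size at most $K$.
Some $Z'$ contains at most an $\eta$-fraction of an optimal solution, so the best of these programs has value at least $(1-10\eta)\OPT\ge(1-\eps/2)\OPT$.
Rounding it by Lemma~\ref{lem:round} gives a feasible set of expected size at least $(\alpha+\eps/2)\OPT$.
\end{proof}

\paragraph{Groups of different sizes.}
\citet{MSS23} also raised the case of groups of unequal sizes.
Suppose that, in a fixed dimension, each group lists acceptable boxes of seats, of any sizes but of bounded aspect ratio.
The boxes of different groups must be at $\ell_\infty$ distance more than $s\ge1$.
If we enlarge each box by $s/2$ in every direction, two boxes conflict exactly when they intersect.
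Theorem~\ref{thm:fragile} therefore gives a ratio below $\frac e{e-1}$ for maximizing the number of seated groups.
On a path, this is the job interval selection problem of \citet{COR06}.

\section{Future Directions}

Our results determine the behavior of the optimal ratio as the dimension grows, but not its value in any particular dimension.
We made no attempt to optimize constants, and it would be interesting to know how far below $\frac e{e-1}$ one can go in the plane.

For the $\ell_1$ and $\ell_2$ metrics, Theorems~\ref{thm:grid} and~\ref{thm:allnorms} identify the limit $\frac e{e-1}$ but leave the rate of convergence open.
The construction in Theorem~\ref{thm:hard} relies on induced complete bipartite conflict graphs of size exponential in $d$, which are easy to realize in $\ell_\infty$.
A doubly exponential bound for the Euclidean metric would need a different gadget.

Finally, Lemma~\ref{lem:round} allows weights, but the proof of Theorem~\ref{thm:fragile} does not, and we leave open which ratios are possible for weighted ISRs in fragile classes.
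One may also ask whether the reduction in Theorem~\ref{thm:hard} can be made deterministic.

\end{document}
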